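# On the Number of Points in a Safe Antithetic Monte-Carlo Quadrature

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In [1] and [2] Haber studied two estimates of the integral $I$ of a function $f$ over the $s$-dimensional unit cube $G_s$. Both begin by cutting $G_s$ into $N=K^s$ disjoint equal subcubes $A_1,\dots,A_N$, with centers $c_1,\dots,c_N$. The first estimate, $J_1$, averages $f$ over one random point from each subcube. The second, $J_2$, also uses the reflection of each point in the center of its subcube. For smooth $f$ this lowers the standard deviation from order $N^{-(1/2+1/s)}$ to order $N^{-(1/2+2/s)}$. The reason is that $J_2$ is exact on the space $L$ of functions that are linear (with constant term) on each subcube.

Something is lost in the process, as Haber noted. The variance of $J_1$ never exceeds that of simple Monte-Carlo with the same number of points, but the variance of $J_2$ can. If $f$ is even about each $c_r$ and has integral zero over each $A_r$, it is twice as large. In this paper I ask whether the defect can be removed by using more than two points per subcube, and how many are needed.

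By a *rule of size* $M$ I mean an estimate

$$Q(f)=\sum_{a=1}^M w_af(x_a),$$

where the real weights $w_a$ and the points $x_a\in G_s$ have any joint distribution not depending on $f$. Write $m$ for mean value and $\sigma$ for standard deviation. Call $Q$ *safe* if

$$m\big((Q(f)-I)^2\big)\le \frac{d_0^2}{M},\qquad d_0^2=\int_{G_s}f^2-I^2, \tag{1}$$

for every bounded Borel function $f$. The right side is the variance of simple Monte-Carlo. Call $Q$ *exact* if $Q(f)=I$ almost surely for each $f\in L$.

We shall see that a safe exact rule needs at least $3s+1$ points per subcube. This number suffices whenever $s\equiv1\pmod 4$, and also for every $s\ge1000$. In the finitely many other dimensions I do not determine the minimum, but $3s+10$ points always suffice. The rules constructed are more than safe. For every square-integrable $f$, their variance is precisely the one that simple Monte-Carlo would have if the best approximation to $f$ from $L$ were known and subtracted in advance.

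In the simplest case the method is as follows. Choose $(\lambda_1,\lambda_2,\lambda_3)$ uniformly in the triangle $\lambda_j\ge0$, $\sum\lambda_j=1$. Independently choose $(v_1,v_2,v_3)$ uniformly on the unit sphere, and set $\alpha_j=\lambda_j^{1/2}v_j$. The four numbers

$$\alpha_1+\alpha_2+\alpha_3,\quad \alpha_1-\alpha_2-\alpha_3,\quad -\alpha_1+\alpha_2-\alpha_3,\quad -\alpha_1-\alpha_2+\alpha_3 \tag{2}$$

will be called a *quadruple*. They lie in $[-1,1]$ and add up to zero.

Now take $s$ partitions $\Pi_1,\dots,\Pi_s$ of the symbols $1,\dots,n$ into blocks of four, such that no two symbols share a block more than once. (For $s=5$ and $n=16$, use the five families of parallel lines in the affine plane of order 4.) For each $i$ and each block of $\Pi_i$, draw an independent quadruple and assign its members to the symbols of that block. Let $\xi_a^i$ be the number that $a$ receives from $\Pi_i$. This defines $n$ points $\xi_a=(\xi_a^1,\dots,\xi_a^s)$ of the cube $C=[-1,1]^s$. Using an independent copy $\xi_{r1},\dots,\xi_{rn}$ for each subcube, we form

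$$J_*=\frac1{nN}\sum_{r=1}^N\sum_{a=1}^n f(x_{ra}),\qquad x_{ra}=c_r+\frac{\xi_{ra}}{2K}. \tag{3}$$

**2. Error Analysis.** Densities and integrals on $C$, on $[-1,1]$ and on the sphere will be taken with respect to the uniform probability measure. Let $P$ be the orthogonal projection of $L^2(G_s)$ onto $L$. In the local coordinates $\xi=2K(x-c_r)$, the functions

$$N^{1/2},\quad (3N)^{1/2}\xi^1,\ \dots,\ (3N)^{1/2}\xi^s \tag{4}$$

form an orthonormal basis of the linear functions on $A_r$. I begin with the lower bound, which assumes neither unbiasedness nor independence between subcubes.

THEOREM 1. *A safe rule of size $M$ is unbiased, and its weights are almost surely all equal to $1/M$. If it is also exact, then*

$$M\ge(3s+1)N.$$

*Proof.* Taking $f=1$ in (1) gives $\sum w_a=1$ almost surely. Let $E$ be a Borel set, of volume $|E|$, and cut it into pieces $E_j$ by a cubical grid. Apply (1) to $f=\sum_j\pm1_{E_j}$ and average over all choices of sign. This gives

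$$m\Big(\sum_j\big(Q(1_{E_j})-|E_j|\big)^2\Big)\le |E|/M.$$

As the mesh tends to zero, the sum converges to $\sum_{x\in E}W(x)^2$, where $W(x)$ is the total weight placed at $x$. By Fatou's lemma,

$$m\Big(\sum_{x\in E}W(x)^2\Big)\le |E|/M. \tag{5}$$

At most $M$ of the $W(x)$ are nonzero, and they add up to 1. So $\sum_x W(x)^2\ge1/M$, with equality only if the points are distinct and every weight is $1/M$. By (5) with $E=G_s$, equality holds almost surely.

If $\nu$ is the number of points in $E$, (5) now says that $m(\nu)\le M|E|$. The same inequality for the complement of $E$ gives $m(\nu)=M|E|$. Thus $Q$ is unbiased.

Suppose that $Q$ is also exact. Its errors for $1_E$ and for $1_E-P1_E$ are then the same, and (1) for the latter function gives

$$\frac{\sigma^2(\nu)}{M^2}\le\frac1M\Big(|E|-\int_{G_s}(P1_E)^2\Big).$$

Since $\nu$ is an integer, $\nu^2\ge\nu$, and so $\sigma^2(\nu)\ge M|E|-M^2|E|^2$. Therefore

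$$\int_{G_s}(P1_E)^2\le M|E|^2. \tag{6}$$

Let $E$ be a small cube in $A_1$ shrinking to a vertex. By (4), the left side of (6), divided by $|E|^2$, tends to $N(1+3s)$. This proves the theorem.

For the constructions we need some known combinatorial designs. Given $s$, let $g\in\{1,2,3,4\}$ be congruent to $s$ modulo 4. A *system* $D_s$ consists of $3s+g$ symbols, divided into *groups* of size $g$, together with $s$ partitions of the symbols into blocks of four. Two symbols of the same group must share no block, and two symbols of different groups must share exactly one. (This is a resolvable group divisible design.)

Hanani, Ray-Chaudhuri and Wilson [3] proved that $D_s$ exists whenever $g=1$. The case $g=4$ follows by taking the blocks of one partition of $D_{s+1}$ as groups. For $g=2,3$, the system exists for all but at most twelve values of $s$, none greater than 142. See [4], and [5, Lemmas 8 and 9] for the list of exceptions.

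THEOREM 2. *For every $s$ there are an $n\le3s+10$ and a distribution of $\xi_1,\dots,\xi_n$ such that, for every $K$, the rule (3) is unbiased and exact, and*

$$\sigma^2(J_*)=\frac1M\int_{G_s}(f-Pf)^2,\qquad M=nN, \tag{7}$$

*for all $f\in L^2(G_s)$. In particular $J_*$ is safe. Whenever $D_s$ exists one may take $n=3s+g\le 3s+4$; thus $n=3s+1$ if $s\equiv1\pmod4$.*

*Proof.* Call random points $\xi_1,\dots,\xi_n$ of $C$ *balanced* if each is uniformly distributed, their sum is zero, and the pairs $(\xi_a,\xi_b)$ have densities $p_{ab}$ whose sum over ordered pairs is

$$\sum_{a\ne b}p_{ab}(\xi,\eta)=n(n-1)-3n\sum_{i=1}^s\xi^i\eta^i. \tag{8}$$

For balanced points, (3) is plainly unbiased and exact. Moreover, for $F\in L^2(C)$, (8) gives

$$\sigma^2\Big(\frac1n\sum_aF(\xi_a)\Big)=\frac1n\Big[\int_CF^2-\Big(\int_CF\Big)^2-3\sum_i\Big(\int_C\xi^iF\Big)^2\Big]. \tag{9}$$

When $F$ is the restriction of $f$ to $A_r$, in local coordinates, the bracket equals $N\int_{A_r}(f-Pf)^2$. Adding over the independent subcubes and dividing by $N^2$ gives (7). So it is enough to produce balanced points.

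I claim that *any two members of a quadruple have joint density $1-\xi\eta$.* Let $e_1,e_2,e_3$ be a uniformly random orthonormal frame in three-space, independent of the $\lambda_j$. Define vectors $u_1,\dots,u_4$ by putting $\lambda_j^{1/2}e_j$ in place of $\alpha_j$ in (2). They are unit vectors. Their first coordinates form a quadruple, because the first coordinates of $e_1,e_2,e_3$ make up a uniform point of the sphere.

For $a\ne b$, the inner product $t=u_a\cdot u_b$ equals $2\lambda_j-1$ for some $j$. As $\lambda_j$ has the distribution $2(1-\lambda)\,d\lambda$, the density of $t$ relative to the uniform distribution on $[-1,1]$ is $1-t$. On the other hand, by Archimedes' theorem, the inner product of two independent uniform unit vectors is uniform on $[-1,1]$.

An orthogonally invariant distribution of two unit vectors is determined by the distribution of their inner product. Hence $(u_a,u_b)$ has density $1-u\cdot u'$ on the product of two spheres. A uniform unit vector has a uniform first coordinate $\xi$, and its conditional mean given $\xi$ is $(\xi,0,0)$. Integrating out the other coordinates therefore leaves $1-\xi\eta$, as claimed. In particular each member of a quadruple is uniform.

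Now consider the points of Section 1. They are uniform and have sum zero. If $a$ and $b$ share a block of $\Pi_i$, they share no other block, and $p_{ab}=1-\xi^i\eta^i$. If they share no block, $p_{ab}=1$. Each partition joins $3n$ ordered pairs, so (8) holds.

When $D_s$ exists it supplies the partitions, with $n=3s+g$. In any case there is an $s'\equiv1\pmod 4$ with $s\le s'\le s+3$. Using $s$ of the partitions of $D_{s'}$ gives $n=3s'+1\le3s+10$. This completes the proof.

COROLLARY. *If the second partial derivatives $f_{ij}$ are continuous on $G_s$, then any rule satisfying (7), with $n$ fixed, has*

$$\sigma(J_*)=(d_2+o(1))\,n^{-1/2}N^{-(1/2+2/s)} \tag{10}$$

*as $K\to\infty$, where*

$$d_2^2=\frac1{288}\sum_{i\ne j}\int_{G_s}f_{ij}^2+\frac1{720}\sum_i\int_{G_s}f_{ii}^2 .$$

*Proof.* Put $\delta=x-c_r$. On $A_r$, $f$ is the sum of a linear function, the form $\frac12\sum f_{ij}(c_r)\delta^i\delta^j$, and a remainder that is uniformly $o(K^{-2})$. The form is even, and so is orthogonal to each $\delta^i$. Hence $N\int_{A_r}(f-Pf)^2$ differs by $o(K^{-4})$ from the variance of the form, which is

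$$K^{-4}\Big(\frac1{288}\sum_{i\ne j}f_{ij}(c_r)^2+\frac1{720}\sum_if_{ii}(c_r)^2\Big).$$

Averaging over $r$ gives Riemann sums, and (10) follows from (7).

The constant $d_2$ is the one Haber found for $J_2$.

**3. Other Dimensions.** When $3s+1$ is not divisible by 4, we shall use some blocks of three. These spoil the identity (8). It can be restored by making different coordinates of certain pairs of points dependent.

THEOREM 3. *If $s\ge1000$, there exist $3s+1$ balanced points in $C$. Consequently the conclusions of Theorem 2 hold with $n=3s+1$.*

*Proof.* We may suppose that $g\ge2$.

*Triples.* For $\xi,\eta\in[-1,1]$ define

$$\rho(\xi,\eta)=2\max(|\xi|,|\eta|,|\xi+\eta|)\quad\text{if }|\xi+\eta|\le1,$$

and $\rho=0$ otherwise. For each $\xi$, the mean of $\rho$ over $\eta$ is $\xi^2+2\int_{|\xi|}^1t\,dt=1$. So $\rho$ is a density with uniform marginals. If $(\xi,\eta)$ has this density, call $(\xi,\eta,-\xi-\eta)$ a *triple*.

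Permuting the three entries preserves both $\rho$ and area. Hence every two entries have density $\rho$, and the conditional mean of $\eta$ given $\xi$ is $-\xi/2$. Writing

$$\rho(\xi,\eta)=1-\tfrac32\xi\eta+h(\xi,\eta), \tag{11}$$

we conclude that $h$ is symmetric and is orthogonal, in each variable separately, to every linear function.

*The marked pairs.* Take $D_s$ and delete $g-1$ symbols of one group, leaving $n=3s+1$. Each partition now has $g-1$ blocks of three, and its other blocks have size four. Call an unordered pair of symbols *ordinary* if it lies in a block of four, *short* if it lies in a block of three, and *free* if it lies in no block.

There are $T=3(g-1)s$ short pairs. The free pairs are those inside the $3s/g$ untouched groups, and there are $T/2$ of them. A symbol lies in at most three blocks of three, and so in at most six short pairs. It lies in at most three free pairs.

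Mark all the short and free pairs. Also mark $3T$ ordinary pairs, taken from blocks of $\Pi_1,\dots,\Pi_7$. This is possible, since $3T\le27s$ and those partitions contain at least $\frac{21}2(3s-8)$ ordinary pairs. Each symbol then belongs to at most $9+21=30$ marked pairs.

Write $B_i(a)$ for the block of $\Pi_i$ containing $a$. To each marked pair $e=\{a,b\}$, $a<b$, we shall assign two indices $i\ne k$, and with them the blocks $B_i(a),B_i(b),B_k(a),B_k(b)$, so that:

(i) these are four different blocks, each of size four;

(ii) $B_i(a)$ and $B_k(b)$ are disjoint;

(iii) no block is assigned to two marked pairs.

For this we use a theorem of Haxell [6]: if the vertices of a graph of maximum degree at most $\Delta$ are divided into classes of size at least $2\Delta$, one can choose a vertex from each class so that no two chosen vertices are adjacent.

Call an index $i$ *admissible* for $e$ if $B_i(a)$ and $B_i(b)$ are different and of size four. At most $3+3+1=7$ indices are not admissible. Form a graph whose vertices are the $(e,i)$ with $i\le500$ admissible for $e$, with one class for each $e$. Join $(e,i)$ to $(e',i)$, where $e'\ne e$, if some block of $\Pi_i$ meets both $e$ and $e'$. Then $e'$ must contain one of the eight symbols of $B_i(a)\cup B_i(b)$, so the degrees are at most $240$. The classes have size at least $493$, and Haxell's theorem selects the indices $i$.

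Select the indices $k$ in the same way from $501,\dots,1000$, after discarding those that violate (ii). Each of the four symbols of $B_i(a)$ shares at most one block with $b$, so at most four indices are discarded. At least $489$ remain, which is enough. Conditions (i)–(iii) now hold.

*The distribution.* Start with the distribution $\mu$ in which the blocks carry independent quadruples or triples, according to their size, assigned to coordinates as in Section 1. For two points $\xi,\eta$ of $C$, put $z_i=\xi^i\eta^i$ and $h_i=h(\xi^i,\eta^i)$. For a marked pair $e=\{a,b\}$ with indices $i,k$, define a function of $(\xi_a,\xi_b)$ by

$$q_e=\begin{cases}-z_iz_k&\text{if $e$ is short or free,}\\[2pt] -\frac13\big(h_i+h_iz_k-\frac32z_iz_k\big)&\text{if $e$ is ordinary.}\end{cases} \tag{12}$$

In both cases $q_e\ge-1$. Indeed, by (11) the expression in parentheses equals

$$\big(\rho(\xi^i,\eta^i)-1\big)(1+z_k)+\tfrac32z_i.$$

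Where $\rho>0$ we have $\rho\le2$ and $z_i\le\frac14$, so this is at most $\frac{19}8$. Where $\rho=0$ it is at most $\frac32$.

Under $\mu$ the $q_e$ have mean zero, and by (iii) they are independent. Therefore

$$d\mu'=\prod_{e\text{ marked}}(1+q_e)\,d\mu$$

is a probability distribution. The points still have sum zero under $\mu'$.

To find the density of a pair $(\xi_c,\xi_d)$ under $\mu'$, condition $\mu$ on these two points. The conditioning acts on each block separately, so the blocks, and hence the $q_e$, remain independent. I claim that

$$m_\mu(q_e\mid\xi_c,\xi_d)=0\quad\text{unless }e=\{c,d\}. \tag{13}$$

Each term of $q_e$ has mean zero in $\xi_a^i$, and also in $\xi_b^i$. So its conditional mean vanishes unless $\{c,d\}$ meets both $B_i(a)$ and $B_i(b)$. We may therefore suppose that $c\in B_i(a)$ and $d\in B_i(b)$.

If $c\ne a$, the conditional density of $\xi_a^i$ is the linear function $1-\xi_a^i\xi_c^i$. The terms containing $h_i$ then have conditional mean zero. The same is true if $d\ne b$.

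The term $z_iz_k$ has conditional mean zero unless $\{c,d\}$ also meets both $B_k(a)$ and $B_k(b)$. By (ii), this requires $c\in B_k(a)$ and $d\in B_k(b)$. Blocks of different partitions have at most one symbol in common, so $c=a$ and $d=b$. This proves (13).

Thus passing from $\mu$ to $\mu'$ multiplies the density of each marked pair $e$ by $1+q_e$, and leaves the density of every other pair unchanged. Each single point remains uniform, since one symbol cannot lie in both $B_i(a)$ and $B_i(b)$.

*The summation.* Finally, permute the $s$ coordinate axes uniformly at random, using the same permutation for all the points. This averages each pair density over the permutations. Let $Z_l$ be the average of a product of $l$ of the $z_i$ with distinct indices. Let $H_l$ be the average of one $h_i$ times $l$ of the $z_j$, all $l+1$ indices being distinct.

An unmarked pair now has density $1-Z_1$. If a marked pair lies in a block of $\Pi_j$, then $j$ differs from $i$ and $k$, by (i). Multiplying $1-\frac32z_j+h_j$, $1$ and $1-z_j$ respectively by $1+q_e$, we find that the densities of the marked pairs exceed $1-Z_1$ by the following amounts:

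$$\begin{aligned}
\text{short:}&\quad H_0-H_2-\tfrac12Z_1-Z_2+\tfrac32Z_3,\\
\text{free:}&\quad Z_1-Z_2,\\
\text{ordinary:}&\quad -\tfrac13\big(H_0-H_2-\tfrac32Z_2+\tfrac32Z_3\big).
\end{aligned}$$

These occur $T$, $T/2$ and $3T$ times, and so they cancel. The sum of the densities over all ordered pairs is therefore $n(n-1)(1-Z_1)$. Since $Z_1=s^{-1}\sum z_i$ and $n-1=3s$, this is (8), and the theorem follows.

**4. Related Methods.** The closest earlier guarantees known to me allow a factor greater than 1 in (1). Owen [7] obtained the factor $M/(M-1)$ for Latin hypercube sampling, and $e=2.718\ldots$ for scrambled $(0,m,s)$-nets.

Exactness can be combined with such a factor. In the limiting form of Craiu and Meng's iterated Latin hypercube [8], each base-$n$ digit of each coordinate is filled by an independent random permutation of $0,\dots,n-1$. The $n$ points then integrate linear functions exactly. An interaction of $j$ digits contributes to the variance with the factor $1+(n-1)(1-n)^{-j}$, whose largest value is $n/(n-1)$. The case $n=2$ is Haber's pair. So the growth of $3s+1$ with the dimension comes from insisting on the factor 1.

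Many ways of producing uniform variables with a constant sum are known; see [9] for a survey. Triples of this kind are discussed in [10], and I claim no novelty for the density $\rho$. Archimedes' theorem has been used before to construct dependent uniform variables [11], and orthogonal arrays have been used to arrange random integration points [12]. The density $1-\xi\eta$ is an extreme member of the Farlie–Gumbel–Morgenstern family. What is needed here is that four variables can have this density in pairs while adding up to zero. I know of no earlier statement of that fact.

Ermakov and Zolotukhin's interpolatory method [13], applied to the linear functions on each subcube, uses only $s+1$ points there. It is unbiased and exact, but its variance is $(s+1)M^{-1}\int(f-Pf)^2$. Least-squares fitting of control variates [14] approaches (7) as the number of points per subcube tends to infinity. The estimators of Chopin and Gerber [15] reach higher orders of convergence for smoother integrands. All three methods use unequal weights, so by Theorem 1 none of them is safe.

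**5. Automatic Error Estimation.** To estimate the variance of $J_2$, Haber drew a second pair in each subcube. One can replicate $J_*$ in the same way. However, (8) also gives an unbiased estimate of its variance with no further evaluations, by the device of Yates and Grundy [16].

Put $\kappa(\xi,\eta)=1+3\sum\xi^i\eta^i$, so that the right side of (8) is $n(n-\kappa)$. Since $n\ge3s+1$, we have $\kappa<n$ almost everywhere. Define

$$V=\frac1{M^2}\sum_{r=1}^N\sum_{a<b}\frac{\kappa(\xi_{ra},\xi_{rb})}{n-\kappa(\xi_{ra},\xi_{rb})}\big(f(x_{ra})-f(x_{rb})\big)^2 .$$

By (8), the inner sum has mean $\frac n2\iint\kappa(\xi,\eta)(F(\xi)-F(\eta))^2$. As $\kappa$ has integral 1 in each variable, this is $n$ times the bracket in (9). Hence $m(V)=\sigma^2(J_*)$.

I claim only unbiasedness for $V$. It may be negative, and it does not vanish identically for linear integrands. Subtracting from $f$ any member of $L$ chosen beforehand leaves $m(V)$ unchanged.

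**6. Comment.** For twice continuously differentiable integrands with $d_2\ne0$, (10) and the theorem of [2] allow $J_*$ and $J_2$ to be compared at equal cost. As the number of evaluations tends to infinity, the ratio of their variances tends to

$$R=\tfrac12(n/2)^{4/s}.$$

Some values are given in Table I.

TABLE I

| $s$ | 1 | 5 | 9 | 13 | 21 | 101 |
|---|---|---|---|---|---|---|
| $n$ | 4 | 16 | 28 | 40 | 64 | 304 |
| $R$ | 8 | 2.64 | 1.62 | 1.26 | .97 | .61 |

Thus safety costs a constant factor in low dimensions, while $R\to\frac12$ as $s\to\infty$. When $s$ is large only $K=1$ is practical, and it is then the identity (7), rather than this limit, that matters.

Two questions remain. The first is whether $3s+1$ points suffice when $s<1000$ and $s\not\equiv1\pmod4$. For $s=4$, the dimension of Haber's test integrals, the results above place the minimum between 13 and 16.

The second concerns higher degrees. Suppose that a safe rule integrates without error all functions that are polynomials of degree at most $t$ on each subcube. The proof of Theorem 1, with Legendre polynomials in place of (4), gives

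$$\frac MN\ge\sum_{l_1+\dots+l_s\le t}\ \prod_{i=1}^s(2l_i+1).$$

For $t=0$ this bound is attained by $J_1$, and for $t=1$ by $J_*$ in the dimensions stated. I do not know whether it is attained for any $t\ge2$.

---

1. S. HABER, "A modified Monte-Carlo quadrature," *Math. Comp.*, v. 20, 1966, pp. 361–368.
2. S. HABER, "A modified Monte-Carlo quadrature. II," *Math. Comp.*, v. 21, 1967, pp. 388–397.
3. H. HANANI, D. K. RAY-CHAUDHURI & R. M. WILSON, "On resolvable designs," *Discrete Math.*, v. 3, 1972, pp. 343–357.
4. G. GE, C. W. H. LAM, A. C. H. LING & H. SHEN, "Resolvable maximum packings with quadruples," *Des. Codes Cryptogr.*, v. 35, 2005, pp. 287–302.
5. A. MILLER, I. VALKOV & R. J. R. ABEL, "Combinatorial solutions to the social golfer problem and social golfer problem with adjacent group sizes," arXiv:2507.23376.
6. P. E. HAXELL, "A note on vertex list colouring," *Combin. Probab. Comput.*, v. 10, 2001, pp. 345–347.
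7. A. B. OWEN, "Monte Carlo variance of scrambled net quadrature," *SIAM J. Numer. Anal.*, v. 34, 1997, pp. 1884–1910.
8. R. V. CRAIU & X.-L. MENG, "Multiprocess parallel antithetic coupling for backward and forward Markov chain Monte Carlo," *Ann. Statist.*, v. 33, 2005, pp. 661–697.
9. R. CASARIN, R. V. CRAIU, L. FRATTAROLO & C. P. ROBERT, "Living on the edge: an unified approach to antithetic sampling," *Statist. Sci.*, v. 39, 2024, pp. 115–136.
10. K. GEROW & J. HOLBROOK, "Statistical sampling and fractal distributions," *Math. Intelligencer*, v. 18, no. 2, 1996, pp. 12–22.
11. M. D. PERLMAN & J. A. WELLNER, "Squaring the circle and cubing the sphere: circular and spherical copulas," *Symmetry*, v. 3, 2011, pp. 574–599.
12. A. B. OWEN, "Orthogonal arrays for computer experiments, integration and visualization," *Statist. Sinica*, v. 2, 1992, pp. 439–452.
13. S. M. ERMAKOV & V. G. ZOLOTUKHIN, "Polynomial approximations and the Monte-Carlo method," *Theory Probab. Appl.*, v. 5, 1960, pp. 428–431.
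14. Y. NAKATSUKASA, "Approximate and integrate: variance reduction in Monte Carlo integration via function approximation," arXiv:1806.05492.
15. N. CHOPIN & M. GERBER, "Higher-order Monte Carlo through cubic stratification," arXiv:2210.01554.
16. F. YATES & P. M. GRUNDY, "Selection without replacement from within strata with probability proportional to size," *J. Roy. Statist. Soc.* B, v. 15, 1953, pp. 253–261.
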